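\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\RegCB}{\mathbf{Reg}_{\mathsf{CB}}}
\newcommand{\Err}{\mathbf{Err}}
\newcommand{\AlgCB}{\mathsf{AlgCB}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\order}{\mathcal{O}}

\title{Interaction-Grounded Learning without Realizability:\\ Sharp Guarantees for Adversarial Rewards\\ and Action-Dependent Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Interaction-Grounded Learning (IGL), a learner must maximize a reward that it never sees, using only feedback whose meaning can differ from user to user. Existing guarantees for this personalized setting need a correct model of the reward, a perfect decoder, i.i.d.\ users, and feedback that is exactly independent of the action given the user and the reward. We remove the first three requirements, relax the fourth, and determine the price of having no reward model.

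Suppose that the mean rewards of the $K$ actions sum to at most $\alpha$ and that, given the reward, the action changes the likelihood of feedback by a factor of at most $\Gamma$. Let $\rho=\Gamma^2\alpha/(K-\alpha)$. We reduce IGL to adversarial contextual bandits. For any $\theta>\rho$, the regret against a policy is at most $\rho/(\theta-\rho)$ times the total amount by which its mean rewards fall short of $\theta$, plus a term for decoder error and a sublinear term. With no shortfall and no decoder error, the regret is of order $\sqrt{KT}$. For $\Gamma=1$ we prove a converse: among penalties that vanish on nearly perfect rounds, these are exactly the minimal ones attainable for all $K$. For every $\Gamma$, the threshold $\rho$ is tight up to a factor $1+1/\alpha$ when $\alpha\ge2$. Finally, we show that IGL, unlike contextual bandits, cannot be solved efficiently with separate optimization oracles for policies and decoders, even under realizability.
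\end{abstract}

\section{Introduction}\label{sec:intro}
A recommender system or a conversational agent rarely learns whether its user was satisfied. It sees a click, a gesture or a reply, and has to work out what that means. \citet{xie2021interaction} formalized this task as Interaction-Grounded Learning (IGL). \citet{maghakian2023personalized} let the meaning of the feedback depend on the user, and \citet{zhang2024provably} proved the first regret bound for that personalized problem, of order $T^{2/3}$.

This guarantee asks a lot of the designer. She must supply a class that contains the exact mean reward of every action for every user, and a class that contains an error-free decoder. Users must be i.i.d., and their feedback must carry no trace of the action beyond the reward. The first requirement is particularly awkward, because IGL is meant for rewards that we do not know how to model. For contextual bandits it is optional: one can compete with any finite policy class under adversarial rewards \citep{auer2002nonstochastic}. In IGL, however, the reward model is also what gives the feedback its meaning, and it is not clear that anything can be learned without it. This leads to our question:
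\begin{center}\it
What can be learned from personalized feedback when no model of the reward is correct?
\end{center}

\paragraph{Contributions.} We give an algorithm and a matching lower bound. Let $\Pi$ and $\Phi$ be arbitrary finite classes of policies and decoders, and let an adaptive adversary choose the contexts, the mean rewards $f_t$ and the feedback laws. With $\rho$ as in the abstract, our results are as follows.
\begin{itemize}
\item In Section~\ref{sec:reward} we construct a reward estimator that fits no model. In Section~\ref{sec:on} we use it to reduce IGL to adversarial contextual bandits. If some decoder in $\Phi$ is error-free, then for all $\pi\in\Pi$ and $\theta>\rho$,
\begin{equation}\label{eq:intro}
\Reg(\pi)\le\frac{\rho}{\theta-\rho}\,\E\sum_{t=1}^T\bigl(\theta-f_t(\pi)\bigr)_++o(T).
\end{equation}
If the sum vanishes for a known $\theta$, the regret is $\order\bigl(\frac{\theta}{\theta-\rho}\sqrt{KT\log(2|\Pi||\Phi|)}\bigr)$. This holds even when the feedback depends on both the context and the action. Imperfect decoders add a term linear in their error.
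\item In Section~\ref{sec:price} we show that \eqref{eq:intro} is the best possible guarantee of its kind for $\Gamma=1$, in both its shape and its constant (Corollary~\ref{cor:char}). The minimax regret per round without a reward model tends to $\Theta(\alpha/K)$. So some form of realizability is necessary for sublinear regret, but little is lost without it when rewards are rare.
\item In Section~\ref{sec:off} we give an algorithm for i.i.d.\ data that makes one call to an optimization oracle for $\Pi\times\Phi$. In Section~\ref{sec:oracle} we show that separate oracles for $\Pi$ and $\Phi$ can require a number of calls linear in the size of the classes.
\end{itemize}
Inequality \eqref{eq:intro} also accounts for the two identifiability conditions of \citet{zhang2024provably}. Their condition $\theta>\alpha/(K-\alpha)$ keeps $\theta$ above the pole of our constant. Their condition $\alpha<K/2$ places that pole below $1$.

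\subsection{Related Work}
\paragraph{Interaction-Grounded Learning.} \citet{xie2021interaction} assume that feedback depends on the reward alone. They maximize the difference in decoded reward between a policy and a poor baseline, and our off-policy objective is a reweighted form of theirs. \citet{xie2022interaction} allow dependence on the action but not on the context, and \citet{hu2024information} give an information-theoretic objective for the original model.

For context-dependent feedback, \citet{maghakian2023personalized} observe that a large posterior probability of the played action certifies a nonzero reward. \citet{zhang2024provably}, the closest work, estimate this posterior under realizability and obtain regret $\order((KT/\sigma)^{2/3}\log^{1/3}(|\mathcal F||\Phi|T))$, where $\mathcal F$ is the reward class and $\sigma=\frac12(\frac\theta\alpha-\frac1{K-\alpha})$. \citet{zhang2026contextual} extend that approach to contextual MDPs with $\widetilde\order(T^{3/4})$ regret, again under realizability. We use the same certificate but never estimate the posterior. We know of no earlier guarantee for personalized IGL with misspecified classes or adversarial rewards.

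\paragraph{Agnostic online learning.} Contextual bandits need no reward model, whether rewards are adversarial \citep{auer2002nonstochastic} or the learner is limited to an optimization oracle \citep{agarwal2014taming}; see \citet{banihashem2026near} for recent progress on combining the two. Our estimator uses the Prod update of \citet{cesa2007improved} with the specialist experts of \citet{freund1997using} and \citet{blum2007external}. Its guarantee is a one-sided relative of multicalibration \citep{hebert2018multicalibration}. The parameter $\Gamma$ is modeled on sensitivity analysis in causal inference \citep{rosenbaum2002observational}. Our oracle lower bound is in the black-box style of \citet{hazan2016computational}.

\section{Preliminary}\label{sec:pre}
\paragraph{Problem setup.} There are $T$ rounds and $K$ actions. In round $t$ the environment picks a context $x_t\in\mathcal X$, mean rewards $f_t\in[0,1]^K$, and distributions $Q^0_{t,a},Q^1_{t,a}$ on a feedback space $\mathcal Y$ for each $a\in[K]$. These choices may depend arbitrarily on earlier rounds. The learner sees $x_t$ and plays $a_t$. She earns a hidden reward $r_t\sim\mathrm{Bernoulli}(f_t(a_t))$ and observes only $y_t\sim Q^{r_t}_{t,a_t}$.

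\paragraph{Feedback dependence assumption.} Feedback may depend on the user in any way, and on the action to a bounded extent.
\begin{assumption}\label{asm:feedback}
For a known $\Gamma\in[1,K/2]$, we have $Q^r_{t,a}\le\Gamma Q^r_{t,b}$ as measures, for all $t,r,a,b$.
\end{assumption}
The case $\Gamma=1$ is the conditional independence assumed by \citet{maghakian2023personalized} and \citet{zhang2024provably}.

\paragraph{Function classes.} The learner has finite classes $\Pi\subseteq(\mathcal X\to[K])$ and $\Phi\subseteq(\mathcal X\times\mathcal Y\to\{0,1\})$, about which we assume nothing. We measure the error of a decoder by
\[
e_t(\phi)=\max_{a\in[K],\,r\in\{0,1\}}Q^r_{t,a}\{y:\phi(x_t,y)\ne r\},\qquad \Err(\phi)=\E\sum_{t=1}^Te_t(\phi).
\]

\paragraph{Identifiability.} We keep only the condition that a uniformly random action is usually unrewarded. We do not require a good action to exist.
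\begin{assumption}\label{asm:rare}
For a known $\alpha\in(0,K)$, we have $\sum_af_t(a)\le\alpha$ for all $t$, and $\rho\triangleq\frac{\Gamma^2\alpha}{K-\alpha}<1$.
\end{assumption}
For $\Gamma=1$, the condition $\rho<1$ reads $\alpha<K/2$.

\paragraph{Regret.} With the shorthand $f_t(\pi)=f_t(\pi(x_t))$, the regret against $\pi\in\Pi$ is
\[
\Reg(\pi)=\E\sum_{t=1}^T\bigl(f_t(\pi)-f_t(a_t)\bigr).
\]

\paragraph{Other notations.} Write $z_+=\max\{z,0\}$, $Q[g]=\int g\,dQ$, and $N=(|\Pi|+1)|\Phi|$. The law of the feedback under action $a$ is $P_{t,a}=f_t(a)Q^1_{t,a}+(1-f_t(a))Q^0_{t,a}$. Under a uniform action it is $M_t=M_t^1+M_t^0$, where
\[
M^1_t=\frac1K\sum_af_t(a)Q^1_{t,a},\qquad M^0_t=\frac1K\sum_a(1-f_t(a))Q^0_{t,a}.
\]
Let $\kappa=\Gamma K/(K-\alpha)$. Our assumptions give $\kappa\le2\Gamma\le K$ and $\kappa\cdot\Gamma\alpha/K=\rho$.

\section{Methodology}\label{sec:method}
Section~\ref{sec:reward} builds a reward estimator from uniformly played rounds and bounds its two kinds of error. Section~\ref{sec:off} gives a simple off-policy algorithm for i.i.d.\ data. Section~\ref{sec:on} gives the on-policy algorithm that attains \eqref{eq:intro}.

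\subsection{Reward Estimator Construction via Betting}\label{sec:reward}
\subsubsection{Inverse Kinematics}
If $a$ is uniform and $y$ is its feedback, then for every action $b$ and every bounded $g$,
\begin{equation}\label{eq:ips}
\E\bigl[K\ind{a=b}\,g(y)\bigr]=P_{t,b}[g],\qquad \E[g(y)]=M_t[g].
\end{equation}
Thus $dP_{t,b}/dM_t$ is $K$ times the posterior probability of action $b$. Without a reward model this posterior cannot be learned. We use two inequalities in its place. The first extends the certificate of \citet{maghakian2023personalized}.

\begin{lemma}\label{lem:ik}
Under Assumptions~\ref{asm:feedback} and~\ref{asm:rare}, we have $Q^0_{t,a}\le\kappa M_t$ and $M^1_t\le\frac{\Gamma\alpha}{K}Q^1_{t,a}$ for all $t$ and $a$.
\end{lemma}
\begin{proof}
For the first claim,
\[
(K-\alpha)Q^0_{t,a}\le\sum_b(1-f_t(b))Q^0_{t,a}\le\Gamma\sum_b(1-f_t(b))Q^0_{t,b}\le\Gamma KM_t.
\]
For the second, $KM^1_t=\sum_bf_t(b)Q^1_{t,b}\le\Gamma\alpha Q^1_{t,a}$.
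\end{proof}

Suppose for intuition that the feedback determines the reward. Then feedback for reward $0$ raises the probability of any action by a factor of at most $\kappa$. Feedback for reward $1$ raises the probability of action $b$ by a factor of at least $\kappa f_t(b)/\rho$. A policy whose mean reward exceeds $\rho$ therefore separates the two kinds of feedback, although it does not predict the value of any reward.

\subsubsection{Learning the Decoder via Multiplicative Weights}
We let the hypotheses bet on this separation. A pair $(\pi,\phi)$ bets that $\pi$ predicts the played action unusually well whenever $\phi=1$. A decoder $\phi$ takes the other side of all such bets whenever $\phi=0$. The estimator follows the wealth on each side.

Formally, we keep weights $u_{\pi,\phi}$ and $v_\phi$, all initially $1$. At the start of round $t$, set
\begin{equation}\label{eq:psi}
U_t(y)=\sum_{\pi,\phi}u_{\pi,\phi}\,\phi(x_t,y),\quad
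V_t(y)=\sum_\phi v_\phi\,(1-\phi(x_t,y)),\quad
\psi_t(y)=\frac{U_t(y)}{U_t(y)+V_t(y)}.
\end{equation}
The function $\psi_t$ is our reward estimator. Define a distribution over actions by
\[
w_t(a|y)=\frac1{U_t(y)}\sum_{\pi,\phi}u_{\pi,\phi}\,\phi(x_t,y)\ind{\pi(x_t)=a},
\]
and take it to be uniform if $U_t(y)=0$. Fix $\delta\in(0,\frac18]$ and $\gamma\in(0,1]$, and put
\[
\eta=\frac{\delta}{2K},\qquad\tau=\frac{1+2\delta}{1-\delta}\,\kappa,\qquad\Lambda=\frac{2K\log N}{\delta\gamma}.
\]
Each round is an exploration round with probability $\gamma$, independently of the past and of the environment's current choices. In such a round $a_t$ is uniform, and we update
\begin{equation}\label{eq:update}
\begin{aligned}
u_{\pi,\phi}&\leftarrow u_{\pi,\phi}\Bigl(1+\eta\,\phi(x_t,y_t)\bigl(1-\psi_t(y_t)\bigr)\bigl(K\ind{\pi(x_t)=a_t}-\tau\bigr)\Bigr),\\
v_\phi&\leftarrow v_\phi\Bigl(1+\eta\,\bigl(1-\phi(x_t,y_t)\bigr)\psi_t(y_t)\bigl(\tau-Kw_t(a_t|y_t)\bigr)\Bigr).
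\end{aligned}
\end{equation}
In other rounds the weights do not change. The update conserves total wealth, so no hypothesis can keep winning. This gives the next lemma, which needs no assumption on the environment.

\begin{lemma}\label{lem:wealth}
Fix $\pi\in\Pi$ and $\phi\in\Phi$. Let $g_t=\phi(x_t,\cdot)(1-\psi_t)$ and $h_t=(1-\phi(x_t,\cdot))\psi_t$. Then
\begin{align}
\E\sum_{t=1}^T\Bigl((1-\delta)P_{t,\pi(x_t)}[g_t]-(1+\delta)\tau M_t[g_t]\Bigr)&\le\Lambda,\label{eq:raise}\\
\E\sum_{t=1}^T\Bigl((1-\delta)\tau M_t[h_t]-(1+\delta)\sum_aP_{t,a}\bigl[h_t\,w_t(a|\cdot)\bigr]\Bigr)&\le\Lambda.\label{eq:lower}
\end{align}
\end{lemma}

\subsubsection{Bounding the Errors of the Estimator}
Define the false positive and false negative rates
\[
\FP_t=\max_aQ^0_{t,a}[\psi_t],\qquad\FN_t(a)=Q^1_{t,a}[1-\psi_t].
\]
Neither is observable, but Lemmas~\ref{lem:ik} and~\ref{lem:wealth} control both. Let $\rho_\delta=(1+7\delta)\rho$.

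\begin{lemma}\label{lem:errors}
Under Assumptions~\ref{asm:feedback} and~\ref{asm:rare}, for all $\pi\in\Pi$, $\phi\in\Phi$ and $\theta\ge(1+10\delta)\rho$,
\begin{align*}
\E\sum_{t=1}^T\FP_t&\le\frac{\Lambda+2\Gamma\,\Err(\phi)}{\delta},\\
\E\sum_{t=1}^Tf_t(\pi)\,\FN_t(\pi(x_t))&\le\frac{\rho_\delta}{\theta-\rho_\delta}\,\E\sum_{t=1}^T\bigl(\theta-f_t(\pi)\bigr)_++\frac{\Lambda+4\Gamma\,\Err(\phi)}{\delta}.
\end{align*}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:reward}. \citet{zhang2024provably} ask that an estimator underestimate every policy and be exact on the optimal one. Lemma~\ref{lem:errors} is the agnostic form of that principle.

\subsection{Off-Policy Algorithm}\label{sec:off}
We begin with the case where $\Gamma=1$ and the environment's choices are i.i.d.\ across rounds. Here it is enough to select the single bet that does best on uniformly collected data.

\begin{algorithm}[ht]
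\caption{Off-Policy Agnostic IGL}\label{alg:off}
\begin{algorithmic}
\STATE Play uniformly for $m$ rounds.
\STATE Compute $(\widehat\pi,\widehat\phi)\in\arg\max_{\Pi\times\Phi}\sum_{t=1}^m\phi(x_t,y_t)\bigl(K\ind{\pi(x_t)=a_t}-\kappa\bigr)$.
\STATE Follow $\widehat\pi$ in the remaining rounds.
\end{algorithmic}
\end{algorithm}

For a fresh round $t$, let $L(\pi)=1-\E f_t(\pi)$ and $e(\phi)=\E e_t(\phi)$.

\begin{theorem}\label{thm:off}
Suppose that the rounds are i.i.d.\ and that Assumptions~\ref{asm:feedback} and~\ref{asm:rare} hold with $\Gamma=1$. For $\zeta\in(0,1)$ there is $\xi=\order\bigl(\sqrt{K\log(N/\zeta)/m}+K\log(N/\zeta)/m\bigr)$ such that, with probability at least $1-\zeta$, for all $\pi\in\Pi$ and $\phi\in\Phi$,
\[
L(\widehat\pi)\le\frac{L(\pi)+3e(\phi)+2\xi}{1-\rho}.
\]
If also $f_t(\pi)=\max_af_t(a)\ge\theta>\rho$ almost surely, then on the same event
$L(\widehat\pi)-L(\pi)\le\frac{\theta}{\theta-\rho}(3e(\phi)+2\xi)$.
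\end{theorem}
The proof is in Appendix~\ref{app:off}. The first bound has the constant of \eqref{eq:intro} at $\theta=1$. When $e(\phi)=0$, the second gives regret $\order\bigl(\frac{\theta}{\theta-\rho}T^{2/3}(K\log(NT))^{1/3}\bigr)$ for a suitable $m$. It needs an optimal policy in $\Pi$, but no reward model.

\subsection{On-Policy Algorithm}\label{sec:on}
For the general problem, we pass the estimated rewards to a contextual bandit algorithm $\AlgCB$.

\begin{assumption}\label{asm:cb}
For every adaptively chosen sequence of contexts $x_t$ and reward vectors $z_t\in[0,1]^K$, and every $\pi\in\Pi$, the actions $b_t$ of $\AlgCB$ satisfy $\E\sum_t\bigl(z_t(\pi(x_t))-z_t(b_t)\bigr)\le\RegCB$, where $\RegCB\ge0$.
\end{assumption}
Exp4 satisfies this with $\RegCB=\sqrt{2KT\log|\Pi|}$ \citep[Theorem~4.2]{bubeck2012regret}.

\begin{algorithm}[ht]
\caption{On-Policy Agnostic IGL}\label{alg:on}
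\begin{algorithmic}
\STATE Input: $\AlgCB$ and $\delta\in(0,\frac18]$. Set $\gamma=\min\{1,\frac2\delta\sqrt{K\log N/T}\}$ and all weights to $1$.
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$, form $\psi_t$ by \eqref{eq:psi}, and get an action $b_t$ from $\AlgCB$.
\STATE With probability $\gamma$: play a uniform $a_t$, observe $y_t$, apply \eqref{eq:update}, and give $\AlgCB$ reward $0$.
\STATE Otherwise: play $a_t=b_t$, observe $y_t$, and give $\AlgCB$ reward $\psi_t(y_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:on}
Under Assumptions~\ref{asm:feedback}--\ref{asm:cb}, Algorithm~\ref{alg:on} satisfies, for all $\pi\in\Pi$, $\phi\in\Phi$ and $\theta\ge(1+10\delta)\rho$,
\[
\Reg(\pi)\le\frac{\rho_\delta}{\theta-\rho_\delta}\,\E\sum_{t=1}^T\bigl(\theta-f_t(\pi)\bigr)_++\frac{6\Gamma}{\delta}\Err(\phi)+\frac4\delta\sqrt{KT\log N}+\RegCB.
\]
\end{theorem}
The algorithm does not use $\theta$, and $\theta$ may exceed $1$. Three choices of $\delta$ are of particular interest.

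\begin{corollary}\label{cor:on}
Let $\AlgCB$ be Exp4, and let $\Err=\min_{\phi\in\Phi}\Err(\phi)$.
\begin{enumerate}
\item[(a)] Suppose that $f_t(\pi)\ge\theta>\rho$ in every round. With $\delta=\min\{\frac18,\frac{\theta-\rho}{10\rho}\}$,
\[
\Reg(\pi)=\order\Bigl(\frac{\theta}{\theta-\rho}\bigl(\sqrt{KT\log N}+\Gamma\,\Err\bigr)\Bigr).
\]
\item[(b)] With $\delta=\frac18$, every $\pi\in\Pi$ has $\Reg(\pi)\le2\rho T+\order(\sqrt{KT\log N}+\Gamma\,\Err)$.
\item[(c)] If $\Err=0$ and $\delta=\min\{\frac18,T^{-1/4}\}$, then \eqref{eq:intro} holds for every fixed $\theta>\rho$. Its remainder is $\order(T^{3/4}\sqrt{K\log N})$, with a constant that depends only on $\theta$ and $\rho$.
\end{enumerate}
\end{corollary}
The proofs are in Appendix~\ref{app:on}. Part (a) contains the setting of \citet{zhang2024provably}, with $\Pi$ the greedy policies of their reward class. It does not need $\pi$ to be optimal, and it leaves all other rewards to the adversary. It also shows that action-dependent feedback causes no linear regret as long as $\Gamma^2<\theta(K-\alpha)/\alpha$.

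\section{Lower Bounds}\label{sec:lower}
\subsection{The Price of Having No Reward Model}\label{sec:price}
The first term in Theorem~\ref{thm:on} can be linear in $T$, which never happens in contextual bandits. We now show that it is unavoidable. We build environments that look identical to the learner and have different best actions. Each of several feedback symbols signals success in one environment and failure in all the others. Let
\[
\rho_0=\frac{\Gamma^2\alpha}{K-\alpha-1+\Gamma^2},\qquad s=\begin{cases}1&\text{if }\Gamma=1,\\ \Gamma/(\Gamma+1)&\text{if }\Gamma>1.\end{cases}
\]
For $\Gamma=1$ we have $\rho_0=\rho$. In general $\Gamma^2<(K-\alpha)/\alpha$, so $\rho/(1+1/\alpha)\le\rho_0\le\rho$.

\begin{theorem}\label{thm:lower}
Let $K,\alpha,\Gamma$ be as in Assumptions~\ref{asm:feedback} and~\ref{asm:rare}, and let $n$ be an integer with $2\le n\le\alpha$. Fix $\beta\in[0,1)$, put $\varepsilon=\frac{1-\beta}{2n+4}$, and let $Z\in[0,1]$ be a finitely supported random variable with mean $\rho_0$. There are classes $\Pi=\{\pi_j\}_{j\in[n]}$ and $\Phi=\{\phi_j\}_{j\in[n]}$, and $n$ i.i.d.\ environments satisfying both assumptions, such that in environment $j$:
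\begin{itemize}
\item $\Err(\phi_j)=0$, and $\max_af_t(a)=1$ in every round;
\item $f_t(\pi_j)$ is a draw of $Z$ with probability $\varepsilon$, and lies in $\{\beta,1\}$ otherwise.
\end{itemize}
For every learner and every $T$, there is an environment $j$ in which
\[
\Reg(\pi_j)\ge\Bigl(1-\frac1n\Bigr)\frac s\Gamma\,\rho_0\,\varepsilon T.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Two consequences are immediate for $\alpha\ge2$.

First, take $Z=\beta=\rho_0$. Then regret is linear even though $f_t(\pi_j)\ge\rho_0$ in every round. So the threshold in Corollary~\ref{cor:on}(a) is exact for $\Gamma=1$, and is within a factor $1+1/\alpha$ of optimal for every $\Gamma$.

Second, take $\Gamma=1$, $n=2$ and $\beta=0$. Then regret is at least $\rho T/16$, which matches the linear term of Corollary~\ref{cor:on}(b). Appendix~\ref{app:lower} shows that this persists when rewards and feedback laws are fixed functions of an i.i.d.\ context. That instance meets Assumptions 1--3 of \citet{zhang2024provably}, except that the learner is not given a small class containing the reward function.

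The freedom to choose $Z$ gives a full converse. Fix $\Gamma=1$ and $p\in(0,\frac12)$, so that $\rho=p/(1-p)$ whenever $\alpha=pK$. A \emph{penalty} is a bounded function $c:[0,1]\to[0,\infty)$ that vanishes on $[\beta,1]$ for some $\beta<1$. Call it \emph{attainable} if, for every $K$ with $\alpha=pK$ and all finite $\Pi$ and $\Phi$, some learner guarantees
\[
\Reg(\pi)\le\E\sum_{t=1}^Tc(f_t(\pi))+o(T).
\]
The guarantee must hold uniformly over $\pi\in\Pi$ and over environments that satisfy Assumptions~\ref{asm:feedback} and~\ref{asm:rare} and have an error-free decoder in $\Phi$.

\begin{corollary}\label{cor:char}
A penalty $c$ is attainable if and only if, for some $\theta\in(\rho,1]$,
\[
c(v)\ge\frac{\rho}{\theta-\rho}(\theta-v)_+\qquad\text{for all }v\in[0,1].
\]
The algorithm of Corollary~\ref{cor:on}(c) attains all such penalties simultaneously.
\end{corollary}

\subsection{Separate Oracles Do Not Suffice}\label{sec:oracle}
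Algorithm~\ref{alg:off} optimizes over a product class, as do the algorithms of \citet{zhang2024provably}. In practice one would rather train the policy and the decoder in turn. We show that no black-box method of this kind is efficient in general.

Say that a learner \emph{uses separate oracles} if it accesses $\Pi$ and $\Phi$ only through calls of the following form. It names one class, supplies an arbitrary real-valued objective on functions of that type, and receives a maximizer from the class. Each class is stored as a list, and ties go to the earliest entry.

\begin{theorem}\label{thm:oracle}
Let $K\ge3$, $n\ge12$ and $T\ge1$. Consider a learner that uses separate oracles and makes at most $n/12$ calls. There are classes with $|\Pi|,|\Phi|\le n$, a policy $\pi^\star\in\Pi$, and an environment in which $\Reg(\pi^\star)\ge T/3$. In this environment the contexts are i.i.d., $\Gamma=\alpha=1$, $f_t(a)=\ind{a=\pi^\star(x_t)}$, and some decoder in $\Phi$ is error-free.
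\end{theorem}
These instances are fully realizable, and Algorithm~\ref{alg:off} solves them with one joint call. If rewards were observed, $\mathrm{poly}(T,K,\log n)$ calls to the oracle for $\Pi$ would give regret $\widetilde\order(\sqrt{KT\log n})$ \citep{agarwal2014taming}. Hiding the reward therefore makes the oracle complexity exponential in $\log n$.

\paragraph{Limitations.} Algorithm~\ref{alg:on} enumerates $\Pi\times\Phi$, and we do not know whether a joint oracle can match Theorem~\ref{thm:on} efficiently. Theorem~\ref{thm:lower} needs $\alpha\ge2$. We do not claim that the coefficient of $\Err(\phi)$ is optimal, nor that the constant in \eqref{eq:intro} is optimal for $\Gamma>1$.

\appendix
\section{Proofs in Section~\ref{sec:reward}}\label{app:reward}
\begin{proof}[Proof of Lemma~\ref{lem:wealth}]
Since $\tau\le2\kappa\le2K$, every multiplier in \eqref{eq:update} has the form $1+z$, where $z=\eta g(A-B)$, $g\in[0,1]$ and $A,B\in[0,2K]$. Hence $|z|\le\delta\le\frac18$. The weights stay positive, so $U_t+V_t>0$ and $\psi_t$ is well defined.

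In an exploration round, the sum of all weights changes by
\[
\eta\bigl(Kw_t(a_t|y_t)-\tau\bigr)\Bigl(U_t(y_t)\bigl(1-\psi_t(y_t)\bigr)-V_t(y_t)\psi_t(y_t)\Bigr),
\]
which is zero by \eqref{eq:psi}. The sum therefore equals $N$ throughout, and every weight is at most $N$.

For $|z|\le\delta$ we have $\log(1+z)\ge z-z^2\ge z-\delta|z|$. Thus each multiplier satisfies
\[
\log(1+z)\ge\eta g\bigl((1-\delta)A-(1+\delta)B\bigr).
\]
Let $\mathcal E$ be the set of exploration rounds. Summing this inequality for $u_{\pi,\phi}$ and for $v_\phi$ gives
\begin{align*}
\sum_{t\in\mathcal E}g_t(y_t)\Bigl((1-\delta)K\ind{\pi(x_t)=a_t}-(1+\delta)\tau\Bigr)&\le\frac{\log N}{\eta},\\
\sum_{t\in\mathcal E}h_t(y_t)\Bigl((1-\delta)\tau-(1+\delta)Kw_t(a_t|y_t)\Bigr)&\le\frac{\log N}{\eta}.
\end{align*}
Condition on the past and on the environment's choices in round $t$. Then $g_t$, $h_t$ and $w_t$ are fixed, and $t\in\mathcal E$ with probability $\gamma$. Take expectations using \eqref{eq:ips} and divide by $\gamma$. Since $\log N/(\eta\gamma)=\Lambda$, this proves \eqref{eq:raise} and \eqref{eq:lower}.
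\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
Let $g_t$ and $h_t$ be as in Lemma~\ref{lem:wealth}, and write $e_t=e_t(\phi)$.

\paragraph{Bounding the false positives.} Lemma~\ref{lem:ik} and Assumption~\ref{asm:feedback} give
\[
P_{t,a}\le Q^0_{t,a}+Q^1_{t,a}\le\kappa M_t+\Gamma Q^1_{t,1},
\]
and the last measure does not depend on $a$. Since $\sum_aw_t(a|y)=1$ and $h_t\le1-\phi(x_t,\cdot)$,
\[
\sum_aP_{t,a}\bigl[h_tw_t(a|\cdot)\bigr]\le\kappa M_t[h_t]+\Gamma Q^1_{t,1}[h_t]\le\kappa M_t[h_t]+\Gamma e_t.
\]
Insert this in \eqref{eq:lower} and use $(1-\delta)\tau-(1+\delta)\kappa=\delta\kappa$. We obtain
\[
\delta\,\E\sum_t\kappa M_t[h_t]\le\Lambda+(1+\delta)\Gamma\,\Err(\phi).
\]
Also $\psi_t\le h_t+\phi(x_t,\cdot)$, so Lemma~\ref{lem:ik} gives $\FP_t\le\kappa M_t[h_t]+e_t$. The first claim follows because $(1+\delta)\Gamma+\delta\le2\Gamma$.

\paragraph{Bounding the false negatives.} Let $d_t=Q^1_{t,\pi(x_t)}[g_t]\in[0,1]$. Then $P_{t,\pi(x_t)}[g_t]\ge f_t(\pi)d_t$. By Lemma~\ref{lem:ik} and $g_t\le\phi(x_t,\cdot)$,
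\[
M_t[g_t]=M^1_t[g_t]+M^0_t[g_t]\le\frac{\Gamma\alpha}Kd_t+e_t.
\]
For $\delta\le\frac18$ we have $(1+7\delta)(1-\delta)^2-(1+\delta)(1+2\delta)=2\delta-15\delta^2+7\delta^3\ge0$. Hence
\[
\frac{1+\delta}{1-\delta}\,\tau\le(1+7\delta)\kappa\le4\Gamma.
\]
Divide \eqref{eq:raise} by $1-\delta$ and recall that $\kappa\Gamma\alpha/K=\rho$. This gives
\begin{equation}\label{eq:d}
\E\sum_t\bigl(f_t(\pi)-\rho_\delta\bigr)d_t\le\tfrac87\Lambda+4\Gamma\,\Err(\phi).
\end{equation}
Let $\lambda=\theta/(\theta-\rho_\delta)$. Since $\theta\ge(1+10\delta)\rho$, we have $0<\lambda\le\frac{1+10\delta}{3\delta}\le\frac3{4\delta}$. Every real $f$ satisfies
\[
f=\lambda(f-\rho_\delta)+\frac{\rho_\delta}{\theta-\rho_\delta}(\theta-f).
\]
Apply this to $f=f_t(\pi)$, multiply by $d_t\in[0,1]$, and use \eqref{eq:d}:
\[
\E\sum_tf_t(\pi)d_t\le\frac{\Lambda+3\Gamma\,\Err(\phi)}{\delta}+\frac{\rho_\delta}{\theta-\rho_\delta}\,\E\sum_t\bigl(\theta-f_t(\pi)\bigr)_+.
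\]
Finally, $1-\psi_t\le g_t+1-\phi(x_t,\cdot)$, so $\FN_t(\pi(x_t))\le d_t+e_t$. This proves the second claim.
\end{proof}

\section{Proofs in Section~\ref{sec:off}}\label{app:off}
\begin{proof}[Proof of Theorem~\ref{thm:off}]
We drop the index of the round. Since $\Gamma=1$, the laws $Q^0$ and $Q^1$ do not depend on the action. Let $\bar f=\frac1K\sum_af(a)$. Then $\kappa\le2$, $\kappa\bar f\le\rho$ and $\kappa(1-\bar f)\ge1$. By \eqref{eq:ips}, each summand of the objective has mean
\[
J(\pi,\phi)=\E\Bigl[\bigl(f(\pi)-\kappa\bar f\bigr)Q^1[\phi(x,\cdot)]+\bigl(1-f(\pi)-\kappa(1-\bar f)\bigr)Q^0[\phi(x,\cdot)]\Bigr].
\]
The coefficient of $Q^0$ is nonpositive, so $J(\pi,\phi)\le\E(f(\pi)-\kappa\bar f)_+$ for every pair. In the other direction, $P_{\pi(x)}[\phi(x,\cdot)]$ is at least $f(\pi)$ minus the decoder's error in that round, and $M[\phi(x,\cdot)]$ is at most $\bar f$ plus that error. Hence $J(\pi,\phi)\ge\E[f(\pi)-\kappa\bar f]-3e(\phi)$.

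Each summand has absolute value at most $K$ and second moment at most $K+\kappa^2\le3K$. By Bernstein's inequality and a union bound, with probability at least $1-\zeta$, all empirical means are within $\xi$ of their expectations. On this event $J(\widehat\pi,\widehat\phi)\ge J(\pi,\phi)-2\xi$. Combine the two bounds on $J$, add $\E[\kappa\bar f]$ to both sides, and use $\kappa\bar f\le\rho$:
\begin{equation}\label{eq:offkey}
\E\max\{f(\widehat\pi),\rho\}\ge\E f(\pi)-3e(\phi)-2\xi.
\end{equation}
For $v\in[0,1]$ we have $\max\{v,\rho\}\le1-(1-\rho)(1-v)$. With \eqref{eq:offkey}, this proves the first claim.

For the second claim, we have $0\le f(\pi)-f(\widehat\pi)\le f(\pi)$ and $f(\pi)-\rho\ge(1-\rho/\theta)f(\pi)$. Therefore
\[
f(\pi)-\max\{f(\widehat\pi),\rho\}\ge(1-\rho/\theta)\bigl(f(\pi)-f(\widehat\pi)\bigr).
\]
Taking expectations and applying \eqref{eq:offkey} completes the proof.
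\end{proof}

\section{Proofs in Section~\ref{sec:on}}\label{app:on}
\begin{proof}[Proof of Theorem~\ref{thm:on}]
If $\gamma=1$, the claimed bound is at least $2T$ and there is nothing to prove. So assume $\gamma=\frac2\delta\sqrt{K\log N/T}<1$.

For the analysis, draw the exploration coin and a potential feedback $y_{t,a}\sim P_{t,a}$ for every action before $\AlgCB$ draws $b_t$. Let $z_t=0$ in exploration rounds, and $z_t(a)=\psi_t(y_{t,a})$ otherwise. This is a valid adaptive sequence of reward vectors, and $\AlgCB$ receives $z_t(b_t)$. With $R_t(a)=P_{t,a}[\psi_t]$, Assumption~\ref{asm:cb} gives
\[
(1-\gamma)\,\E\sum_t\bigl(R_t(\pi(x_t))-R_t(b_t)\bigr)\le\RegCB.
\]
Since $R_t(a)=f_t(a)Q^1_{t,a}[\psi_t]+(1-f_t(a))Q^0_{t,a}[\psi_t]$, every action satisfies
\[
f_t(a)-f_t(a)\,\FN_t(a)\le R_t(a)\le f_t(a)+\FP_t.
\]
An exploration round costs at most $1$. Therefore
\begin{align*}
\Reg(\pi)&\le\gamma T+(1-\gamma)\,\E\sum_t\bigl(f_t(\pi)-f_t(b_t)\bigr)\\
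&\le\gamma T+\RegCB+\E\sum_t\bigl(f_t(\pi)\,\FN_t(\pi(x_t))+\FP_t\bigr)\\
&\le\gamma T+\RegCB+\frac{2\Lambda+6\Gamma\,\Err(\phi)}{\delta}+\frac{\rho_\delta}{\theta-\rho_\delta}\,\E\sum_t\bigl(\theta-f_t(\pi)\bigr)_+,
\end{align*}
where the last step is Lemma~\ref{lem:errors}. Our choice of $\gamma$ gives $\gamma T=2\Lambda/\delta=\frac2\delta\sqrt{KT\log N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:on}]
In (a), we have $\theta\ge(1+10\delta)\rho$ and $1/\delta\le10\theta/(\theta-\rho)$, and the first term of Theorem~\ref{thm:on} vanishes. In (b), let $\theta\to\infty$. The first term then tends to $\rho_\delta T\le2\rho T$. In (c), the condition $\theta\ge(1+10\delta)\rho$ holds once $T$ exceeds a constant that depends on $\theta$ and $\rho$. Then $\frac{\rho_\delta}{\theta-\rho_\delta}=\frac\rho{\theta-\rho}+\order(\delta)$, so the remainder is $\order(\delta T+\delta^{-1}\sqrt{KT\log N})$.
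\end{proof}

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is a single context. Call actions $1,\dots,n$ \emph{special} and the other $K-n$ actions \emph{ordinary}. Let $\mathcal Y=\{+,-,1,\dots,n\}$. The policy $\pi_j$ always plays $j$, and $\phi_j(y)=\ind{y\in\{+,j\}}$.

\paragraph{The environments.} Put
\[
q_B=\frac{\varepsilon\rho_0}{\Gamma},\qquad
q_C=\frac{q_B+\varepsilon\rho_0(1-s/\Gamma)}{1-\beta},\qquad
q_D=1-\varepsilon-(n-1)q_B-q_C,\qquad \nu=sq_B.
\]
We have $q_B\le\varepsilon$ and $q_C\le2\varepsilon/(1-\beta)$, so $q_D\ge1-(n+2)\varepsilon/(1-\beta)=\frac12$. In environment $j$, each round independently has one of the hidden types below. There is one type $B_i$ for each special $i\ne j$.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Probability & Means of special actions & Mean of each ordinary action\\
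\midrule
$A$ & $\varepsilon$ & $Z$ for $j$, and $0$ for the rest & $(\alpha-Z)/(K-n)$ on average\\
$B_i$ & $q_B$ & $0$ for $i$, and $1$ for the rest & $(\alpha-n+1)/(K-n)$\\
$C$ & $q_C$ & $\beta$ for $j$, and $1$ for the rest & $0$\\
$D$ & $q_D$ & $1$ for all & $0$\\
\bottomrule
\end{tabular}
\end{center}
In type $A$, we draw $Z$ afresh and choose an ordinary action uniformly. That action has mean $1$, and the other ordinary actions have mean $(\alpha-Z-1)/(K-n-1)$. Since $2\le n\le\alpha<K/2$, all means lie in $[0,1]$. In every type they sum to at most $\alpha$, and their maximum is $1$.

Reward $1$ produces the symbol $+$ and reward $0$ produces $-$, with two exceptions.
\begin{itemize}
\item In type $A$, reward $1$ produces the symbol $j$ in place of $+$. This happens with probability $s/\Gamma$ under action $j$, and with probability $s$ under any other action.
\item In type $B_i$, reward $0$ produces the symbol $i$ in place of $-$. This happens with probability $s$ under action $i$, and with probability $s/\Gamma$ under any other action.
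\end{itemize}
Assumption~\ref{asm:feedback} holds because $1-s/\Gamma=\Gamma(1-s)$. The decoder $\phi_j$ makes no errors, and $f_t(\pi_j)$ has the stated law.

\paragraph{The environments are indistinguishable.} We compute the law of the feedback under each action, averaged over types.

The symbol $j$ has probability $\varepsilon\rho_0s/\Gamma=\nu$ under action $j$, and probability $0$ under the other special actions. Under an ordinary action its probability is $\varepsilon s(\alpha-\rho_0)/(K-n)$.

A symbol $i\in[n]\setminus\{j\}$ has probability $q_Bs=\nu$ under action $i$, and probability $0$ under the other special actions. Under an ordinary action its probability is
\[
q_B\cdot\frac{K-\alpha-1}{K-n}\cdot\frac s\Gamma=\frac{\varepsilon s\rho_0(K-\alpha-1)}{\Gamma^2(K-n)}=\frac{\varepsilon s(\alpha-\rho_0)}{K-n},
\]
by the definition of $\rho_0$. So the probabilities of the numbered symbols do not depend on $j$.

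The symbol $+$ has probability $\mu\triangleq(n-2)q_B+q_C+q_D$ under a special action other than $j$. Under action $j$ its probability is $\varepsilon\rho_0(1-s/\Gamma)+(n-1)q_B+\beta q_C+q_D$, which equals $\mu$ by the definition of $q_C$. Under an ordinary action its probability is
\[
\frac{\varepsilon(1-s)(\alpha-\rho_0)+(n-1)q_B(\alpha-n+1)}{K-n}.
\]
None of these depends on $j$, and the symbol $-$ takes the remaining mass. Since the types are i.i.d., the learner's actions have the same law in all $n$ environments.

\paragraph{Regret.} In environment $j$, the expected reward of an action is the probability that it produces $+$ or $j$. This is $\mu+\nu$ for action $j$, and $\mu$ for the other special actions. For an ordinary action it is at most $1-q_D\le\frac12\le\mu$. So every action other than $j$ costs at least $\nu$ in expectation. Some special action $j$ is played at most $T/n$ times in expectation. In that environment $\Reg(\pi_j)\ge(1-1/n)\nu T$, as claimed.
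\end{proof}

\paragraph{Fixed reward functions.} To put this instance in the protocol of \citet{zhang2024provably}, draw contexts uniformly from a set of size $T^3$. Before play begins, assign each context an independent type, including the draws made within type $A$. Until a context repeats, the interaction is the one above with uninformative contexts added. A repeat has probability at most $1/(2T)$, so the expected regret changes by at most $1$. Hence some fixed assignment gives regret at least $(1-1/n)\nu T-1$.

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Sufficiency and the last sentence follow from Corollary~\ref{cor:on}(c).

Conversely, let $c$ be attainable and vanish on $[\beta,1]$. Let $Z\in[0,1]$ be finitely supported with mean $\rho$. Apply Theorem~\ref{thm:lower} with $\Gamma=1$ and $n=\lfloor pK\rfloor\ge2$. In environment $j$ we have $\E\sum_tc(f_t(\pi_j))=\varepsilon T\,\E c(Z)$. Attainability therefore gives
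\[
(1-1/n)\rho\,\varepsilon T\le\varepsilon T\,\E c(Z)+o(T).
\]
Let $T\to\infty$ and then $K\to\infty$ to get $\E c(Z)\ge\rho$.

The convex envelope of $c$ at $\rho$ is the infimum of $\E c(Z)$ over these $Z$, so it is at least $\rho$. The envelope has a subgradient $-\omega$ at the interior point $\rho$. Hence $c(v)\ge\rho-\omega(v-\rho)$ on $[0,1]$. Since $c(1)=0$, we have $\omega\ge\rho/(1-\rho)$. So $\theta\triangleq\rho+\rho/\omega$ lies in $(\rho,1]$, and $c(v)\ge\frac\rho{\theta-\rho}(\theta-v)$. Together with $c\ge0$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let contexts be uniform on a set $\mathcal X$ of size $3T^2$, and let $\mathcal Y=[K]$. Draw independent, uniformly random functions $\pi_1,\dots,\pi_n,\sigma_1,\dots,\sigma_n:\mathcal X\to[K]$, and set $\phi_i(x,y)=\ind{y=\sigma_i(x)}$. These lists are $\Pi$ and $\Phi$. Draw $I\in[n]$ uniformly and let $\pi^\star=\pi_I$. The reward is $\ind{a=\pi_I(x)}$. The feedback is $\sigma_I(x)$ when the reward is $1$, and is uniform over the other symbols when it is $0$.

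The contexts $x_1,\dots,x_T$ are distinct with probability at least $5/6$. Condition on such a sequence. Consider a \emph{modified run} in which both oracles ignore entry $I$ of their lists. Let $E_\Pi$ be the event that some call to $\Pi$ in this run would have been answered by entry $I$ of the full list. Define $E_\Phi$ likewise. Outside $E_\Pi\cup E_\Phi$, the real and modified runs coincide.

In the modified run, condition on $I$, the full list of policies, the shortened list of decoders, the learner's coins, and the earlier feedback. Then $\sigma_I(x_t)$ is still uniform, so $y_t$ is uniform. The feedback sequence is therefore independent of $I$, of those two lists, and of the coins. This has two consequences.

First, $a_t$ is independent of $\pi_I(x_t)$. So each round of the modified run has expected reward $1/K$.

Second, run the learner on the same feedback, coins and shortened list of decoders, but with the full list of policies. This run is independent of $I$, and it returns at most $n/12$ entries of $\Pi$. It agrees with the modified run until entry $I$ is first returned, so it returns entry $I$ exactly when $E_\Pi$ occurs. Hence $\Pr(E_\Pi)\le1/12$.

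Now exchange the roles of the two lists. Given $I$, all decoders, the shortened list of policies, the coins and the earlier feedback, $\pi_I(x_t)$ is uniform. So $y_t=\sigma_I(x_t)$ with probability $1/K$, and each other symbol has probability $(1-1/K)/(K-1)=1/K$. The feedback is again uniform, and the same argument gives $\Pr(E_\Phi)\le1/12$.

The expected reward per round in the real run is thus at most $\frac1K+\frac16+\frac1{12}+\frac1{12}\le\frac23$, while $\pi^\star$ always earns $1$. Some fixed choice of the lists and of $I$ therefore gives $\Reg(\pi^\star)\ge T/3$.
\end{proof}

\end{document}
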